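# Almost minimal operators, multiplicities of the extreme eigenvalues and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a diagonal that almost minimizes the norm of a Hermitian matrix can be from the minimizing ones. Let $A$ be a minimal $n\times n$ matrix whose extreme eigenvalues have multiplicities $t$ and $s$. Near the minimizing diagonals, $\|A+\operatorname{Diag}(x)\|-\|A\|$ is at least a constant times the distance from $x$ to them raised to the power $2^{\min\{t,\,s,\,n-t-s+1\}}$. This exponent is optimal for every possible spectrum. The worst exponent is $2^{\lfloor (n+1)/3\rfloor}$ in size $n$, and $2^r$ in rank $r$.

We deduce the optimal quantitative form of the minimality criterion given by moments and subdifferentials. For compact operators with double extreme eigenvalues we show that no general rate exists, even for a single diagonal entry.

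## 1. Introduction and preliminaries

Fix an orthonormal basis $\{e_j\}_{j\in J}$ of a complex Hilbert space $H$, with $J=\{1,\dots,n\}$ or $J=\mathbb N$. Given a compact self-adjoint operator $A$ and a real sequence $x\in c_0(J)$, write $A(x)=A+\operatorname{Diag}(x)$. The operator $A$ is *minimal* when $\|A\|\le\|A(x)\|$ for all $x$.

Minimal matrices were characterized in [1], and the pairs of extreme eigenspaces they can have were studied in [8]. The compact case was considered in [4]. In [5], Bottazzi and Varela, building on Overton [9], treat minimality as a semi-definite problem and identify the subdifferential of the maximum eigenvalue with the moment of its eigenspace. They conclude that an operator with opposite extreme eigenvalues is minimal exactly when the moments of its two extreme eigenspaces meet. They also compute minimizing diagonals in rank one. The criterion was extended to C\*-subalgebras in [6] and to arbitrary subspaces in [7].

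These results recognize an exact minimizer, whereas an algorithm produces an approximate one. So we ask: *if $A(x)$ is almost minimal, or the two moments almost meet, how close is $x$ to a minimizing diagonal?* Let $\mathcal M$ be the set of minimizers of $x\mapsto\|A(x)\|$, assumed non-empty, and put
$$\varepsilon(x)=\|A(x)\|-\min_y\|A(y)\|,\qquad d(x)=\inf_{y\in\mathcal M}\|x-y\|_\infty .$$

**Definition 1.** $A$ has *order at most* $N$ if there is a constant $C$ such that $d(x)^N\le C\varepsilon(x)$ whenever $\varepsilon(x)\le1$. It has *order exactly* $N$ if, in addition, no smaller exponent has this property.

The closest earlier result is Sturm's error bound for linear matrix inequalities [11]. It gives every matrix order at most $2^\sigma$, where $\sigma$ is the singularity degree of the inequalities that define $\mathcal M$. For general inequalities, $\sigma$ can grow linearly with the size and the bound is attained. The singularity degree of semi-definite completion problems was studied in [12]. We know of no earlier determination of the worst order for diagonal approximation.

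Our main result is that a non-zero minimal $n\times n$ matrix whose extreme eigenvalues have multiplicities $t$ and $s$ has order at most
$$2^\mu,\qquad \mu=\min\{t,\ s,\ n-t-s+1\},\tag{1.1}$$
and that this value is attained for every possible spectrum (Theorems 1 and 2). The third term says that a matrix with few *non-extreme* eigenvalues has small order, however large $t$ and $s$ are. This fails for approximation from general subspaces, and (1.1) can be smaller than Sturm's exponent (Remarks 1 and 2).

There are three further sections. Section 2 applies the moment criterion after erasing some coordinates. This is the facial reduction of Borwein and Wolkowicz [3], used as in [11], and it accounts for the terms $t$ and $s$. Section 3 contains the counting argument behind the third term, the extremal examples and the compact case. Section 4 deals with matrices of given rank.

We now fix the notation. The set $\{\varepsilon\le1\}$ is bounded, so Definition 1 only needs checking for small $\varepsilon(x)$. The order is unchanged by positive scaling and by adding a diagonal from $c_0$, and diagonal matrices have order $1$. Hence, unless stated otherwise, **$A$ is minimal and $\|A\|=1$**. We write
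$$S_\pm=\ker(A\mp I),\qquad t=\dim S_+,\qquad s=\dim S_-,$$
and fix $\gamma\in(0,1]$ such that the spectrum of $A$ lies in $\{\pm1\}\cup[-1+\gamma,1-\gamma]$. The letter $C$ denotes positive constants that may depend on $A$ but not on the variable diagonal. Note that $|\varepsilon(x)-\varepsilon(y)|\le\|x-y\|_\infty$.

For $v\in H$ let $|v|^2=(|v_j|^2)_j$. The *moment* of a finite dimensional subspace $S$ is
$$m_S=\operatorname{co}\{|v|^2: v\in S,\ \|v\|=1\}.$$
It is a compact convex set of probability vectors in $\ell^1(J)$, and it is empty if $S=\{0\}$. A compact self-adjoint operator of norm one is minimal if and only if
$$m_{S_+}\cap m_{S_-}\neq\emptyset\tag{1.2}$$
(see [5, Theorems 4 and 6]; necessity also follows from the proof of Lemma 3 with $F=\emptyset$).

For $F\subset J$, let $H_F$ be the space of vectors supported in $F$, let $P_F$ be the orthogonal projection onto it, and let $Q_F=I-P_F$. We also apply $Q_F$ to sequences, where it replaces the entries in $F$ by zero. Finally, $S_\pm(F)=S_\pm\cap H_F$.

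## 2. Moments after erasing coordinates

We begin with a perturbation estimate, in which minimality plays no role.

**Lemma 1.** *Let $D=D^*$ with $\|D\|\le\gamma/2$. Let $\xi\in H$ and let $v$ be its orthogonal projection onto $S_\pm$. Then*
$$\pm\langle(A+D)\xi,\xi\rangle\le\|\xi\|^2\pm\langle Dv,v\rangle+\frac4\gamma\|Dv\|^2-\frac\gamma4\|\xi-v\|^2 .$$

*Proof.* Put $\zeta=\xi-v$. We have $\pm\langle A\xi,\xi\rangle\le\|\xi\|^2-\gamma\|\zeta\|^2$ and
$$\pm\langle D\xi,\xi\rangle\le\pm\langle Dv,v\rangle+2\|Dv\|\|\zeta\|+\tfrac\gamma2\|\zeta\|^2 .$$
Add these and use $2\|Dv\|\|\zeta\|\le\frac4\gamma\|Dv\|^2+\frac\gamma4\|\zeta\|^2$. ∎

**Definition 2.** A set $F\subset J$ is *separating* if $m_{Q_FS_+}\cap m_{Q_FS_-}=\emptyset$. An index $j$ is *determined* if $x_j=0$ for every $x\in\mathcal M$.

Thus $J$ is separating and, by (1.2), the empty set is not.

**Lemma 2.** *Let $p\in m_{Q_FS_+}\cap m_{Q_FS_-}$. There is $C$ such that every $y$ that vanishes on $F$ and has $\varepsilon(y)\le1$ satisfies*
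$$\sum_jp_jy_j^2\le C\varepsilon(y).$$

*Proof.* There are finitely many vectors $v^a\in S_+$ and $w^b\in S_-$ with
$$p=\sum_a|Q_Fv^a|^2=\sum_b|Q_Fw^b|^2.\tag{2.1}$$
Let $D=\operatorname{Diag}(y)$ and $R=\sum_a\|v^a\|^2+\sum_b\|w^b\|^2$. Then $A(y)v^a=v^a+Dv^a$ and $A(y)w^b=-w^b+Dw^b$. When the squared norms are added, the terms linear in $y$ cancel by (2.1). Therefore
$$R+2\sum_jp_jy_j^2\le(1+\varepsilon(y))^2R\le(1+3\varepsilon(y))R.\qquad∎$$

**Lemma 3.** *Let $F$ be separating. There is $C$ such that every $y$ that vanishes on $F$ and has $\varepsilon(y)\le1$ satisfies $d(y)\le C\varepsilon(y)$. Moreover, $F$ contains every determined index.*

*Proof.* The two moments are disjoint compact convex sets of probability vectors. Separating them and subtracting a constant, we get a bounded real sequence $z$ whose pairing with $m_{Q_FS_+}$ is negative and whose pairing with $m_{Q_FS_-}$ is positive. (If one moment is empty, a constant sequence will do.) We may take $z=0$ on $F$ and, by compactness, truncate $z$ to finite support. Since $Q_F$ is injective on $S_\pm\ominus S_\pm(F)$, the form of $\pm\operatorname{Diag}(z)$ is negative definite on that space.

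Let $E=S_+(F)\oplus S_-(F)$. If $y$ vanishes on $F$, then $E$ reduces $A(y)$, and $A(y)=A$ on $E$. Put $\psi(y)=\|A(y)|_{E^\perp}\|$. This function is convex, $\psi(y)\le1+\varepsilon(y)$, and $\psi(y)\le1$ implies $y\in\mathcal M$.

The projection of $E^\perp$ onto $S_\pm$ is $S_\pm\ominus S_\pm(F)$. So Lemma 1 gives $\psi(\tau z)<1$ for small $\tau>0$. After rescaling $z$, we have $\psi(z)=1-\delta$ with $\delta>0$.

We finish with Robinson's argument [10]. For $\theta=\varepsilon(y)/(\varepsilon(y)+\delta)$, convexity gives $\psi((1-\theta)y+\theta z)\le1$. Since $\|y\|_\infty\le3$, it follows that $d(y)\le\theta\|y-z\|_\infty\le C\varepsilon(y)$.

If $j\notin F$, then $z+\tau e_j\in\mathcal M$ for all small $|\tau|$, so $j$ is not determined. ∎

Define a chain of sets starting with $F_0=\emptyset$. While $F_i$ is not separating, choose $p^i\in m_{Q_{F_i}S_+}\cap m_{Q_{F_i}S_-}$ and put $F_{i+1}=F_i\cup\operatorname{supp}p^i$. By (2.1),
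$$\text{for each }j\in F_{i+1}\setminus F_i\text{ there are }v\in S_+(F_{i+1}),\ w\in S_-(F_{i+1})\text{ with }v_jw_j\ne0.\tag{2.2}$$

**Proposition 1.** *The chain ends at a separating set $F_\ell$ with $1\le\ell\le\min\{t,s\}$, and $F_\ell$ is the set of determined indices. If $F_\ell$ is finite, then $A$ has order at most $2^\ell$.*

*Proof.* By (2.2), both $\dim S_+(F_i)$ and $\dim S_-(F_i)$ increase at every step. This bounds $\ell$. If $x\in\mathcal M$ vanishes on $F_i$, then it vanishes on $F_{i+1}$ by Lemma 2. So all indices in $F_\ell$ are determined, and by Lemma 3 there are no others.

Now let $F_\ell$ be finite and let $\varepsilon=\varepsilon(x)$ be small. We claim that $|x_j|\le C\varepsilon^{2^{-i}}$ for $j\in F_i$. This is vacuous for $i=0$. If it holds for $i$, then $\varepsilon(Q_{F_i}x)\le C\varepsilon^{2^{-i}}$, and Lemma 2 applied to $Q_{F_i}x$ proves it for $i+1$. Finally, Lemma 3 applied to $Q_{F_\ell}x$ gives $d(x)\le C\varepsilon^{2^{-\ell}}$. ∎

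## 3. The order of a minimal operator

### 3.1. The matrix case

Here $J=\{1,\dots,n\}$, and $k=n-t-s$ is the number of non-extreme eigenvalues. For $F\subset J$ define
$$\kappa(F)=|F|-\dim S_+(F)-\dim S_-(F).$$
Then $\kappa(J)=k$, and $\kappa(F)\ge0$ because $S_+\perp S_-$.

The function $\kappa$ is not monotone in general. The next lemma shows that it cannot decrease from a set outside which the entries of a diagonal are large compared with $\varepsilon$. It also shows that, when $\kappa$ does not increase, large entries can be erased at small cost.

**Lemma 4.** *There is $L\ge1$, depending only on $A$, with the following property. Let $F\subset F'\subset J$ and $\eta>0$. Suppose that $y$ vanishes on $F$, that $\varepsilon(y)\le\eta$, and that $|y_j|>L\eta$ for all $j\notin F$. Then:*

1. $\kappa(F)\le\kappa(F')$.
2. *If $\kappa(F)=\kappa(F')$, then $\varepsilon(Q_{F'}y)\le L\eta$.*

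*Proof.* Put $G=F'\setminus F$ and $U_\pm=S_\pm(F')\ominus S_\pm(F)$. The map $P_G$ is injective on $U_\pm$. Since $J$ has finitely many subsets, one $L\ge1$ satisfies the following for all $F\subset F'$:

- $\|v\|^2\le L\|P_Gv\|^2$ for all $v\in U_\pm$;
- if $G'\subset G$ and $P_{G'}:U_\pm\to H_{G'}$ is bijective with inverse $T$, then $(1+\|T\|)^2\le L$.

Split $G=G_+\cup G_-$ according to the sign of $y_j$.

(1) Every $v\in U_+$ satisfies
$$\sum_{j\in G}y_j|v_j|^2=\langle(A(y)-I)v,v\rangle\le\eta\|v\|^2 .$$
If $v\neq0$ vanished on $G_-$, the left side would exceed $L\eta\|P_Gv\|^2\ge\eta\|v\|^2$. Hence $P_{G_-}:U_+\to H_{G_-}$ is injective. Replacing $(A,y)$ by $(-A,-y)$ shows that $P_{G_+}:U_-\to H_{G_+}$ is injective too. Therefore
$$\kappa(F')-\kappa(F)=(|G_-|-\dim U_+)+(|G_+|-\dim U_-)\ge0 .$$

(2) If equality holds, both maps are bijective. Given a unit vector $\xi$, choose $v\in U_+$ such that $\zeta=\xi-v$ vanishes on $G_-$. Then $\|\zeta\|^2\le L$. The self-adjoint matrix $B=A(Q_{F'}y)-I$ annihilates $v$, because $v\in S_+(F')$. Consequently
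$$\langle B\xi,\xi\rangle=\langle B\zeta,\zeta\rangle=\langle(A(y)-I)\zeta,\zeta\rangle-\sum_{j\in G_+}y_j|\zeta_j|^2\le L\eta .$$
Thus $A(Q_{F'}y)\le(1+L\eta)I$. The same argument for $(-A,-y)$ gives $A(Q_{F'}y)\ge-(1+L\eta)I$. ∎

**Theorem 1.** *A non-zero minimal Hermitian matrix has order at most $2^\mu$, where $\mu=\min\{t,s,k+1\}$.*

*Proof.* By Proposition 1, it remains to prove that the order is at most $2^{k+1}$.

Lemma 2 gives a constant $C_0\ge1$, common to all non-separating sets $F$, such that
$$\min_{j\notin F}y_j^2\le C_0\,\varepsilon(y)\quad\text{if $y$ vanishes on $F$ and }\varepsilon(y)\le1.\tag{3.1}$$
Put $K=\sqrt{2LC_0}$, and fix $x$ with $\varepsilon=\varepsilon(x)>0$ small.

For $\delta>0$, at least one of the $n+1$ disjoint intervals $\big((2L)^i\delta,(2L)^{i+1}\delta\big]$, $0\le i\le n$, contains none of the numbers $|x_j|$. Let $\delta^*$ be the left endpoint of such an interval, so that $\delta\le\delta^*\le(2L)^n\delta$. Define
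$$\delta_0=\varepsilon^*,\qquad\delta_{i+1}=\big(K\sqrt{\delta_i}\big)^*\quad(0\le i\le k).$$
Then $\delta_i\le C\varepsilon^{2^{-i}}$, with $C$ independent of $x$. For $\varepsilon$ small enough, it follows that
$$\varepsilon\le\delta_0\le\dots\le\delta_{k+1}\le\frac1{2L}.$$

Let $E_i=\{j:|x_j|\le\delta_i\}$ and $y^i=Q_{E_i}x$. Then $\varepsilon(y^i)\le2\delta_i$, and $|y^i_j|>2L\delta_i$ for $j\notin E_i$. So Lemma 4 applies to $y^i$ with $F=E_i$ and $\eta=2\delta_i$. Taking $F'=E_{i+1}$ for $i\le k$, and $F'=J$ for $i=k+1$, we obtain
$$0\le\kappa(E_0)\le\kappa(E_1)\le\dots\le\kappa(E_{k+1})\le k .$$
These are $k+2$ integers, so $\kappa(E_i)=\kappa(E_{i+1})$ for some $i\le k$. By Lemma 4(2),
$$\varepsilon(y^{i+1})\le2L\delta_i\le1 .$$

If $E_{i+1}$ were not separating, (3.1) would give $j\notin E_{i+1}$ with $x_j^2\le K^2\delta_i\le\delta_{i+1}^2$, contrary to the definition of $E_{i+1}$. So $E_{i+1}$ is separating. Lemma 3, with one constant for the finitely many separating sets, yields
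$$d(x)\le\delta_{i+1}+d(y^{i+1})\le\delta_{i+1}+C\delta_i\le C\varepsilon^{2^{-(k+1)}}.\qquad∎$$

To prove optimality we build repeated squaring, the mechanism of the examples in [11], into a diagonal approximation problem.

Let $m\ge1$. Divide the indices of $\mathbb C^{3m-1}$ into triples $G_1,\dots,G_{m-1}$ and one pair $G_m$. If $e,e',e''$ are the basis vectors of the triple $G_i$, put
$$f_i=e,\qquad g_i=\frac{e'+e''}{\sqrt2},\qquad u_i=\frac{e'-e''}{\sqrt2}.\tag{3.2}$$
Let $f_m,g_m$ be the basis vectors of the pair, and let $u_0=u_m=0$. Then $\mathbb C^{3m-1}$ is the orthogonal sum of the spaces $K_i=\operatorname{span}\{u_{i-1},f_i,g_i\}$, $1\le i\le m$. For real $\alpha_i,\beta_i$, the operator given by
$$Df_i=\alpha_if_i,\qquad Dg_i=\beta_ig_i,\qquad Du_i=\beta_iu_i\tag{3.3}$$
is diagonal in the original basis and leaves each $K_i$ invariant. For $i<m$, the parameter $\beta_i$ acts on both $K_i$ and $K_{i+1}$.

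**Lemma 5.** *Let $A=\bigoplus_{i=1}^mA_i$, where $A_i$ is self-adjoint on $K_i$ and $\|A_i\|=1$. Suppose that $1$ and $-1$ are simple eigenvalues of $A_i$, with respective eigenvectors*
$$v^i=a_iu_{i-1}+b_if_i+c_ig_i,\qquad w^i=a_i'u_{i-1}+b_if_i-c_ig_i .$$
*Suppose also that the coefficients are real, that $b_ic_i\ne0$ for all $i$, and that $|a_i|\ne|a_i'|$ for $i\ge2$.*

*Then $A$ is minimal and $\mathcal M=\{0\}$. For small $\tau>0$ there is $x(\tau)$ with*
$$d(x(\tau))\ge\tau,\qquad\varepsilon(x(\tau))\le C\tau^{2^m}.\tag{3.4}$$

*Proof.* Since $|v^1|^2=|w^1|^2$, the matrix $A$ is minimal by (1.2). For $F=G_1\cup\dots\cup G_{i-1}$, the sequences $|Q_Fv^i|^2$ and $|Q_Fw^i|^2$ coincide and have support $G_i$. Lemma 2 and induction give $\mathcal M=\{0\}$.

Put $\beta_0=0$ and $\theta_i=(a_i'^2-a_i^2)/2$. Take $D$ as in (3.3), with $\alpha_i$ defined by
$$b_i^2\alpha_i=-c_i^2\beta_i-\tfrac12(a_i^2+a_i'^2)\beta_{i-1}.$$
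Then
$$\langle Dv^i,v^i\rangle=-\theta_i\beta_{i-1},\qquad\langle Dw^i,w^i\rangle=\theta_i\beta_{i-1}.$$
Also, $\|Dv^i\|^2$ and $\|Dw^i\|^2$ are at most $C_1(\beta_{i-1}^2+\beta_i^2)$, where $C_1$ depends only on the eigenvectors. Now choose
$$\beta_m=\tau,\qquad\beta_{i-1}=\frac{8C_1}{\gamma\theta_i}\,\beta_i^2\quad(2\le i\le m).$$
For small $\tau$ we have $\|D\|\le\gamma/2$ and $|\beta_{i-1}|\le|\beta_i|$. Hence, for $i\ge2$,
$$\langle Dv^i,v^i\rangle+\tfrac4\gamma\|Dv^i\|^2\le0,\qquad-\langle Dw^i,w^i\rangle+\tfrac4\gamma\|Dw^i\|^2\le0 .$$

By Lemma 1 applied to $A_i$, the norm of $A+D$ on $K_i$ is at most $1$ for $i\ge2$. On $K_1$ the same lemma bounds it by $1+C\beta_1^2\le1+C\tau^{2^m}$. Let $x(\tau)$ be the diagonal of $D$. One of its entries is $\tau$, so (3.4) follows. ∎

**Theorem 2.** *Let $1=\lambda_1\ge\dots\ge\lambda_n=-1$. Suppose that $1$ occurs $t$ times and $-1$ occurs $s$ times, and define $\mu$ by (1.1). There is a real symmetric minimal matrix with these eigenvalues whose order is exactly $2^\mu$.*

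*Proof.* Use Lemma 5 with $m=\mu$ and the orthogonal vectors
$$v^i=u_{i-1}+f_i+g_i,\qquad w^i=f_i-g_i .$$
For $i\ge2$, the third eigenvalue of $A_i$ can be any number in $(-1,1)$. We choose these $\mu-1\le k$ numbers from the given list.

Place the unused eigenvalues in a diagonal matrix $\Lambda$. Then $A\oplus\Lambda$ is minimal, and all its minimizers vanish on the first $3\mu-1$ coordinates. So $(x(\tau),0)$ satisfies (3.4), which excludes every exponent below $2^\mu$. Theorem 1 gives the upper bound. ∎

**Corollary 1.** *For $n\ge2$, every $n\times n$ Hermitian matrix has order at most $2^{\lfloor(n+1)/3\rfloor}$, and some real symmetric matrix has exactly this order.*

*Proof.* The three numbers in (1.1) add up to $n+1$, so $\mu\le\lfloor(n+1)/3\rfloor$. Equality holds when $t=s=\lfloor(n+1)/3\rfloor$. ∎

In particular, quadratic growth always holds for $n\le4$ and first fails for $n=5$.

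Next we measure the error by means of the subdifferential. Let $S_{\max}$ and $S_{\min}$ be the eigenspaces of the extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$ of $A(x)$. By [5, Theorem 3 and Remark 1] (see also [7, Theorem 4.5 and Corollary 4.6]), the subdifferential $\partial\|A(x)\|$ with respect to $x$ is
$$m_{S_{\max}},\qquad-m_{S_{\min}}\qquad\text{or}\qquad\operatorname{co}\big(m_{S_{\max}}\cup-m_{S_{\min}}\big),\tag{3.5}$$
according as $\lambda_{\max}+\lambda_{\min}$ is positive, negative or zero.

**Corollary 2.** *Let $N=2^\mu$. There is $C$ such that the following hold whenever $\varepsilon(x)\le1$.*

1. *$d(x)^{N-1}\le C\|g\|_1$ for every $g\in\partial\|A(x)\|$.*
2. *If $\lambda_{\max}=-\lambda_{\min}$, then $d(x)^{N-1}\le C\operatorname{dist}_{\ell^1}(m_{S_{\max}},m_{S_{\min}})$.*

*For the matrices constructed in Theorem 2, neither exponent can be lowered.*

*Proof.* The passage between growth and subgradients is standard; compare [2]. Convexity gives $\varepsilon(x)\le\|g\|_1d(x)$, so (1) follows from Theorem 1. For (2), take $g=(p-p')/2$ with $p\in m_{S_{\max}}$ and $p'\in m_{S_{\min}}$.

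For optimality, take $x(\tau)$ and $C$ from (3.4), and let $y$ minimize
$$\varepsilon(y)+2C\tau^{N-1}\|y-x(\tau)\|_\infty .$$
Comparison with $x(\tau)$ gives $\varepsilon(y)\le C\tau^N$ and $\|y-x(\tau)\|_\infty\le\tau/2$. Hence $d(y)\ge\tau/2$. The optimality condition gives $g\in\partial\|A(y)\|$ with $\|g\|_1\le2C\tau^{N-1}$. This settles (1).

For small $\tau$ we have $\|g\|_1<1$, so the third case of (3.5) holds at $y$. Write $g=\theta p-(1-\theta)p'$ with $p$ and $p'$ in the two moments. Summing coordinates gives $|2\theta-1|\le\|g\|_1$. Since $p-p'=2g-(2\theta-1)(p+p')$, we get $\|p-p'\|_1\le8C\tau^{N-1}$. This settles (2). ∎

**Remark 1.** The bound $2^{k+1}$ fails for the general subspaces of [7]. Consider the affine family
$$\bigoplus_{i=1}^m\begin{pmatrix}1-y_{i-1}&y_i\\y_i&y_{i-1}-1\end{pmatrix},\qquad y_0=0,\quad (y_1,\dots,y_m)\in\mathbb R^m .$$
The $i$-th block has norm $\sqrt{(1-y_{i-1})^2+y_i^2}$. So the only minimizer is $y=0$, where $k=0$. For $y_m=\tau\in(0,1)$ and $y_{i-1}=y_i^2$ $(i\ge2)$, the norm is $\sqrt{1+\tau^{2^m}}$. The order is therefore at least $2^m$, while for diagonals $k=0$ forces quadratic growth.

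**Remark 2.** Sturm's exponent is not always sharp for diagonals. Let $h=(1/\sqrt2,1/2,1/2)$, $A=2hh^*-I$ and $\Sigma=\operatorname{Diag}(1,-1,-1)$. Then $S_+=\mathbb Ch$ and $\Sigma h\in S_-$, so $A$ is minimal and $\mathcal M=\{0\}$ by Lemma 2.

Singularity degree at most one would require $Y,Z\ge0$ with equal diagonals and with ranges exactly $S_+$ and $S_-$. But then $\operatorname{tr}(\Sigma Y)=0>\operatorname{tr}(\Sigma Z)$, because the compression of $\Sigma$ to $S_-$ has eigenvalues $0$ and $-1$. So $2^\sigma\ge4$, whereas $2^\mu=2$.

### 3.2. The case of compact operators

Now let $J=\mathbb N$. The multiplicities $t$ and $s$ are still finite, and the bound $2^{\min\{t,s\}}$ does not involve the dimension. We describe exactly when it survives.

**Theorem 3.** *For a non-zero minimal compact self-adjoint operator $A$, these conditions are equivalent:*

1. *Only finitely many indices are determined.*
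2. *$A$ has order at most $2^{\min\{t,s\}}$.*
3. *$d(x)\to0$ as $\varepsilon(x)\to0$.*

*Whether or not they hold, if $\min\{t,s\}=1$, then each determined index $j$ has a constant $C_j$ with $x_j^2\le C_j\varepsilon(x)$ whenever $\varepsilon(x)\le1$.*

*Proof.* Proposition 1 gives (1)⇒(2), and (2)⇒(3) is clear.

Suppose that (1) fails. For a determined index $j$, let $x=\frac\gamma2e_j$. Then $d(x)=\gamma/2$. By Lemma 1, $\varepsilon(x)\le2\|Pe_j\|^2$, where $P$ is the finite rank projection onto $S_+\oplus S_-$. This tends to zero as $j\to\infty$, so (3) fails.

If $\min\{t,s\}=1$, then $\ell=1$ in Proposition 1, and the determined indices form the support of $p^0$. The last claim is then Lemma 2 with $F=\emptyset$. ∎

The exponent in (2) is optimal: take a matrix from Theorem 2 with $k+1\ge\min\{t,s\}$ and extend it by zero. The last assertion of Theorem 3 might suggest that each determined entry obeys a bound of order $2^{\min\{t,s\}}$. In fact, already for $t=s=2$, no general bound exists.

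**Theorem 4.** *Let $\omega:(0,1]\to(0,\infty)$ be non-decreasing. There is a minimal self-adjoint operator of rank four, with $t=s=2$ and $\mathcal M=\{0\}$, that has the following property. For every small $\tau>0$, some finitely supported $x$ satisfies*
$$x_1=\tau,\qquad\|x\|_\infty\le24\tau,\qquad\varepsilon(x)\le\omega(\tau).$$

*Proof.* Let $g_0=e_1$ and $f_0=e_2$. Divide the remaining basis vectors into triples, and define $f_i,g_i,u_i$ for $i\ge1$ by (3.2). Choose $a_i>0$ with $\sum_{i\ge1}a_i^2=1/2$ and $a_i^2\le\omega(2^{-i-1})$ for $i\ge2$. The vectors
$$v^1=\sum_{i\ge1}a_i(f_i+g_i),\qquad w^1=\sum_{i\ge1}a_i(f_i-g_i),$$
$$v^2=f_0+g_0+\sum_{i\ge1}2^{-i/2}u_i,\qquad w^2=f_0-g_0$$
are pairwise orthogonal, and $\|v^1\|=\|w^1\|=1$.

Let $A$ be $1$ on $v^1,v^2$, be $-1$ on $w^1,w^2$, and vanish on their orthogonal complement. We may take $\gamma=1$. Since $|v^1|^2=|w^1|^2$, the operator $A$ is minimal. Lemma 2, applied first with $v^1,w^1$ and then with $v^2,w^2$, gives $\mathcal M=\{0\}$.

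Given a small $\tau$, choose $i$ with $2^{-i-1}<\tau\le2^{-i}$, and put $\theta=24\cdot2^i\tau^2\le24\tau$. Define $D=\operatorname{Diag}(x)$ by
$$Dg_0=\tau g_0,\quad Df_0=(12\tau^2-\tau)f_0,\quad Df_i=\theta f_i,\quad Dg_i=-\theta g_i,\quad Du_i=-\theta u_i,$$
with all other entries zero. Then
$$\langle Dv^2,v^2\rangle=-12\tau^2,\qquad\langle Dw^2,w^2\rangle=12\tau^2 .$$
For small $\tau$, both $\|Dv^2\|^2$ and $\|Dw^2\|^2$ are at most $3\tau^2$, because $2^{-i}\theta^2=24\theta\tau^2$.

The vector $Dv^1=\theta a_i(f_i-g_i)$ is orthogonal to $v^1$, $v^2$ and $Dv^2$. Likewise, $Dw^1=\theta a_i(f_i+g_i)$ is orthogonal to $w^1$, $w^2$ and $Dw^2$. Consequently
$$\pm\langle Dv,v\rangle+4\|Dv\|^2\le8\theta^2a_i^2\|v\|^2\qquad(v\in S_\pm).$$
For small $\tau$, Lemma 1 gives $\varepsilon(x)\le8\theta^2a_i^2\le a_i^2\le\omega(\tau)$. ∎

## 4. The order of Hermitian matrices of given rank

Minimizing diagonals in rank one are computed in [5, Theorem 8]. Our last result shows that, for matrices, the norm grows at least quadratically away from the set of minimizers in that case, and that each additional unit of rank doubles the worst order. The matrix $A_0$ below is not assumed to be minimal.

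**Theorem 5.** *A Hermitian matrix $A_0$ of rank $r\ge1$ has order at most $2^r$. For every $r$ there is a real positive semi-definite matrix of rank $r$ and size $3r-1$ that has a unique minimizing diagonal and order exactly $2^r$.*

*Proof.* We may assume that $A_0$ is not diagonal. After scaling, $A=A_0+\Delta$ is minimal of norm one for some real diagonal $\Delta$.

Consider the chain of Proposition 1 for $A$, and take $j,v,w$ as in (2.2). The vectors
$$A_0v=(I-\Delta)v,\qquad A_0w=-(I+\Delta)w$$
belong to $\operatorname{ran}A_0\cap H_{F_{i+1}}$. At least one has non-zero $j$-th coordinate, since $\Delta_{jj}$ cannot equal both $1$ and $-1$. So $\dim(\operatorname{ran}A_0\cap H_{F_i})$ increases at every step. Hence $\ell\le r$, and Proposition 1 gives the upper bound.

For the example, use the spaces $K_i$ of Lemma 5 with $m=r$. Let $\Delta$ be the diagonal (3.3) with
$$\alpha_i=-(i+1),\qquad\beta_i=-\frac1{i+1}.$$
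For $i\ge2$ choose $\nu_i\in(\beta_{i-1},\beta_i)$. We have the strict interlacings
$$\alpha_1<-1<\beta_1<1,\qquad\alpha_i<-1<\beta_{i-1}<\nu_i<\beta_i<1\quad(i\ge2).$$
Put $\chi_1(z)=z^2-1$ and $\chi_i(z)=(z^2-1)(z-\nu_i)$ for $i\ge2$. Interlacing gives the partial fraction expansion
$$\frac{\chi_i(z)}{\det(z-\Delta|_{K_i})}=1-\sum_\delta\frac{\rho_\delta}{z-\delta},\qquad\rho_\delta>0,$$
where $\delta$ runs over the eigenvalues of $\Delta|_{K_i}$. Let $h_i\in K_i$ have coordinates $\sqrt{\rho_\delta}$ along the corresponding eigenvectors among $u_{i-1},f_i,g_i$. By the determinant formula for a rank one perturbation, $A_i=\Delta|_{K_i}+h_ih_i^*$ has characteristic polynomial $\chi_i$. So $\|A_i\|=1$, and $\pm1$ are simple eigenvalues, with eigenvectors $(I\mp\Delta)^{-1}h_i$.

Write
$$v^i=(I-\Delta)^{-1}h_i=a_iu_{i-1}+b_if_i+c_ig_i .$$
Then $b_ic_i\ne0$, and $a_i\neq0$ for $i\ge2$. The function $q(\delta)=(1-\delta)/(1+\delta)$ satisfies $q(\alpha_i)=-q(\beta_i)$, because $\alpha_i=1/\beta_i$. Therefore an eigenvector for $-1$ is
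$$w^i=-\frac{q(\Delta)v^i}{q(\beta_i)}=-\frac{q(\beta_{i-1})}{q(\beta_i)}\,a_iu_{i-1}+b_if_i-c_ig_i,$$
where the first term is absent for $i=1$.

Since $q$ is positive and injective on $(-1,1)$, the hypotheses of Lemma 5 hold for $\bigoplus_iA_i=\Delta+\sum_ih_ih_i^*$. Hence $A_0=\sum_{i=1}^rh_ih_i^*$ has $\Delta$ as its only minimizing diagonal, and (3.4) excludes every exponent below $2^r$. The vectors $h_i$ are real, non-zero and orthogonal, so $A_0$ is real, positive semi-definite and of rank $r$. ∎
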